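# Choosing both the bandwidth and the threshold in recursive estimation of the conditional extreme value index: the attainable rate exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** Local estimators of the conditional extreme value index $\gamma(\cdot)$ depend on a bandwidth and a threshold. We determine when the data can select both without losing a power of $n$ in the maximal risk. The covariate density is bounded above and below on $[0,1]^d$, the function $\gamma$ is positive and Hölder of unknown order $s$, and the tails satisfy a uniform second-order Pareto bound with unknown exponent $\beta$. In $L^2$, a one-pass estimator attains the minimax rate $n^{-1/(2+d/s+1/\beta)}$ for all $(s,\beta)$, with no logarithmic factor. At a point, every estimator misses the minimax exponent for almost every $(s,\beta)$. More generally, for each $1\le p\le\infty$ and each set of pairs $(s,\beta)$, we characterize the rate exponents that a single estimator can attain in $L^p$. The minimax exponents of all pairs are simultaneously attainable if and only if $p\le2$. The obstruction disappears when $s\le1$ and the whole conditional distribution is as smooth as $\gamma$.

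**Keywords:** Stochastic approximation algorithm; conditional tail index; adaptive estimation; threshold selection; minimax rate.

## 1 Introduction

Extreme value theory describes a distribution beyond the range of most of the data. For heavy tails its main parameter is the extreme value index, which the estimator of Hill (1975) recovers by averaging log-excesses over a threshold. Without covariates, the cost of choosing this threshold is well understood. Hall and Welsh (1984) obtained the optimal rate $n^{-\beta/(2\beta+1)}$ under a second-order bound with exponent $\beta$. Carpentier and Kim (2015) and Boucheron and Thomas (2015) showed that, in probability, not knowing $\beta$ costs only a power of $\ln\ln n$. See also Lederer et al. (2025) and Belzile and Davison (2026).

A covariate brings a second tuning parameter, the bandwidth. Local estimators were studied by Beirlant and Goegebeur (2004), Gardes and Girard (2008), Daouia et al. (2011) and Goegebeur et al. (2014). Ben Khadher and Slaoui (2021) proposed a stochastic approximation version. Their theorems concern deterministic tuning sequences. In their experiments they select the bandwidth by cross-validation and then a threshold at each point, and they judge the result both pointwise and by integrated errors. It is natural to ask whether any data-driven method can do as well as the best pair of tuning parameters. To our knowledge, this question has not been answered.

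We show that the two ways of judging the result lead to opposite answers. In the Hölder and second-order model of Section 2.1, we prove the following.

- For the integrated squared error, both parameters can be selected at the cost of a constant. The method validates each candidate at thresholds much higher than the best threshold for fitting it (Theorem 1).
- At a point, the pairs $(s,\beta)$ for which a given estimator attains the minimax exponent form a totally ordered set, which has measure zero (Corollary 2).
- For every $L^p$ loss, two explicit inequalities describe all attainable families of exponents (Theorem 2). They yield a closed form for the critical value of $p$ (Corollary 1).
- For $s\le1$, an additional smoothness condition on the whole conditional law restores pointwise adaptation (Theorem 3).

The negative answer contrasts with anisotropic density estimation, where several bandwidths can be selected together at the minimax rate (Goldenshluger and Lepski, 2011). The closest precedent we know is Cai and Low (2005). They showed, for linear functionals in Gaussian noise, that adaptation is governed by a modulus between classes and can cost a power of $n$. Goldenshluger (2009) found that aggregation in $L^p$ behaves differently for $p\le2$ and $p>2$. Our selection rules borrow from Lepski (1990), from the intersection of confidence intervals of Goldenshluger and Nemirovski (1997), and from the comparison sets of Yatracos (1985). The lower bounds use the methods of Le Cam and Assouad (see Tsybakov, 2009).

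Section 2 contains the estimators and the results. Section 3 works out an example and Section 4 concludes. The proofs are in Appendix A.

## 2 Construction of the estimators and asymptotic properties

### 2.1 The proposed estimators

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in[0,1]^d\times(0,\infty)$, and let $\bar F(y|x)=\mathbb P(Y>y\mid X=x)$. Fix $L\ge2$. For $\theta=(s,\beta)\in(0,\infty)^2$, let $\mathcal P(\theta)$ be the class of laws satisfying the following conditions.

**(C1):** $X$ has a density $g$ with $1/L\le g\le L$.

**(C2):** For all $x$ and all $y\ge1$,
$$\bar F(y|x)=w(x)\,y^{-1/\gamma(x)}\bigl(1+\eta(y|x)\bigr),\qquad |\eta(y|x)|\le L\,y^{-\beta/\gamma(x)},$$
where $w$ and $\gamma$ take values in $[1/L,L]$.

**(C3):** The partial derivatives of $\gamma$ of order at most $r=\lceil s\rceil-1$ are bounded by $L$. Those of order $r$ are $(s-r)$-Hölder with constant $L$.

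Condition (C2) is a conditional version of the class of Hall and Welsh (1984). No estimator below uses $L$ or the true value of $\theta$. We write
$$\sigma=\frac ds,\qquad \tau=\frac1\beta,\qquad \kappa^*(\theta)=\frac1{2+\sigma+\tau},\qquad \delta_\theta=n^{-\kappa^*(\theta)},\qquad \ell=\ln n .$$
Pairs are ordered coordinatewise by $\preceq$, and $|A|$ is the Lebesgue measure of $A$. A dyadic number is an integer power of 2, and $[u]_2$ is the largest dyadic number not exceeding $u$. Dyadic cubes are the cells of the regular partitions of $[0,1]^d$ with dyadic side.

The sample is read in three consecutive blocks of $m=\lfloor n/3\rfloor$ observations.

**Construction of the thresholds (first block):**

Let $h_0=[e^{-\sqrt\ell}]_2$ and $t_0=e^{\sqrt\ell}$. On each dyadic cube of side $h_0$, let $\tilde\gamma$ be the mean of $\ln(Y_i/t_0)$ over the observations with $X_i$ in the cube and $Y_i>t_0$. Put $\tilde\gamma=1$ if there are none. Let $\mathcal Q$ be the set of dyadic numbers in $[1/n,1/\ell]$. For $q\in\mathcal Q$, set
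$$t_q(x)=q^{-\tilde\gamma(x)},\qquad I_{q,i}=\mathbf 1\{Y_i>t_q(X_i)\},\qquad Z_{q,i}=\ln\frac{Y_i}{t_q(X_i)} .$$
A small tail fraction $q$ corresponds to a high threshold.

**Construction of the recursive candidates (second block):**

Take a dyadic $h\in[1/n,1]$, a fraction $q\in\mathcal Q$ and an integer $0\le r\le\ell$. For a dyadic cube $B$ with side $h$ and center $x_B$, let $U(x)$ be the vector of monomials of degree at most $r$ in $(x-x_B)/h$, multiplied by $\mathbf 1_B(x)$. Number the block by $k=1,\dots,m$ and run, from zero,
$$V_k=\Bigl(1-\frac1k\Bigr)V_{k-1}+\frac1kI_{q,k}Z_{q,k}U(X_k),\qquad G_k=\Bigl(1-\frac1k\Bigr)G_{k-1}+\frac1kI_{q,k}U(X_k)U(X_k)^{\top}.$$
On $B$, let $f_{h,q,r}$ be $U^\top G_m^{-1}V_m$ truncated to $[0,\ell]$, or zero if $G_m$ is singular. For $r=0$ this is a ratio of two recursions, as in Ben Khadher and Slaoui (2021).

Let $\mathcal F_0$ be the list of these $O(\ell^3)$ candidates. The candidate tuned for $\theta$ is
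$$f_\theta=f_{h,q,r}\quad\text{with}\quad h=[\delta_\theta^{1/s}]_2,\quad q=[\delta_\theta^{1/\beta}]_2,\quad r=\lceil s\rceil-1. \tag{2.1}$$

**Construction of the selection rules (third block):**

The sums below run over the third block. Put $K=\ell^3$ and $N_{A,q}=\sum_iI_{q,i}\mathbf 1_A(X_i)$. Ties are broken in a fixed order.

*Rule A.* Given a finite list $\mathcal F$, let
$$S_q(f)=\sum_iI_{q,i}\bigl(Z_{q,i}-f(X_i)\bigr)^2 .$$
Say that $f$ survives $q$ if $S_q(f)\le\min_{f'\in\mathcal F}S_q(f')+\ell^5$. Go through $\mathcal Q$ in increasing order, so that the highest threshold comes first. Let $\hat\gamma^A_n$ be a candidate that survives the longest initial run.

*Rule B.* This rule takes as input a set $\Theta\subset(0,\infty)^2$ and target exponents $\kappa:\Theta\to[0,\infty)$ with $\kappa\le\kappa^*$. Its levels are the multiples $\alpha$ of $1/\ell$ in $[\ell^{-1/2},1/2]$. Let $\theta_\alpha=(s_\alpha,\beta_\alpha)$ be the coordinatewise infimum of $\Theta_\alpha=\{\theta\in\Theta:\kappa(\theta)\ge\alpha\}$. Let $\mathcal A$ consist of the sets $\{f-f'>D\}$, with $f,f'\in\mathcal F_0$ and $D$ dyadic in $[1/n,\ell]$. A candidate $f\in\mathcal F_0$ passes level $\alpha$ if
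$$\|f-f_{\theta_\alpha}\|_\infty\le K(\delta_{\theta_\alpha}+n^{-\alpha}) \tag{2.2}$$
and, for all $A\in\mathcal A$ and $q\in\mathcal Q$,
$$\Bigl|\sum_iI_{q,i}\mathbf 1_A(X_i)\bigl(Z_{q,i}-f(X_i)\bigr)\Bigr|\le K\Bigl(N_{A,q}(n^{-\alpha}+q^{\beta_\alpha})+\sqrt{N_{A,q}}\Bigr). \tag{2.3}$$
No candidate passes if $\Theta_\alpha$ is empty or $f_{\theta_\alpha}$ is not in the list. Let $\hat\gamma^B_n$ be a candidate that passes the longest initial run of levels, taken in increasing order.

*Rule C.* This rule uses only dyadic cubes with side in $[1/n,h_0]$. Let $H_{B,q}$ be the mean of $Z_{q,i}$ over the $N_{B,q}$ exceedances in $B$, or zero if there are none. Let $\phi_{h,q}$ equal $H_{B,q}$ on each cube $B$ of side $h$, and let $\epsilon_{h,q}=\max_BN_{B,q}^{-1/2}\in(0,\infty]$ over these cubes. Call $(h,q)$ coherent if both of the following hold.

- (a) For every cube $B$ of side $h$, every cube $B'\subset B$ and every $q'\in\mathcal Q$, we have $|H_{B',q'}-H_{B,q'}|\le K(\epsilon_{h,q}+N_{B',q'}^{-1/2})$.
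- (b) For every cube $B'$ and every $q'\le q$ in $\mathcal Q$, the distance from $H_{B',q'}$ to $[\inf_{B'}\phi_{h,q},\sup_{B'}\phi_{h,q}]$ is at most $K(\epsilon_{h,q}+N_{B',q'}^{-1/2})$.

Let $\hat\gamma^C_n$ be $\phi_{h,q}$, truncated to $[0,\ell]$, for a coherent pair minimizing $\epsilon_{h,q}$. Put $\hat\gamma_n^C=0$ if no pair is coherent.

All three estimators read each observation once and use it only to update running sums. Restarting them on stretches of length $2^k$ removes the need to know $n$ and changes only the constants below.

### 2.2 Asymptotic results

All bounds hold for large $n$. The positive constants $c,C$ and the meaning of "large" depend only on $d$, $L$, $p$, the pairs $\theta$ involved and their target exponents. Lower bounds apply to all estimators, recursive or not.

**Theorem 1** *(Integrated error)* *Let $\theta=(s,\beta)\in(0,\infty)^2$.*

1. *Let $\mathcal F$ be any nonempty list of at most $n$ measurable functions $[0,1]^d\to[0,\ell]$ computed from the first two blocks. For every law in $\mathcal P(\theta)$,*
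$$\mathbb E\|\hat\gamma_n^A-\gamma\|_2^2\le C\,\mathbb E\min_{f\in\mathcal F}\|f-\gamma\|_2^2+C\Bigl(\frac{\ln^5n}{n}\Bigr)^{2\beta/(2\beta+1)}.$$
2. *With $\mathcal F=\mathcal F_0$,*
$$\sup_{\mathcal P(\theta)}\mathbb E\|\hat\gamma_n^A-\gamma\|_2^2\le C\,n^{-2\kappa^*(\theta)}.$$
3. *Every estimator has maximal risk at least $c\,n^{-\kappa^*(\theta)}$ over $\mathcal P(\theta)$, both for the $L^1$ loss and for the absolute error at any given point.*

Thus one estimator is rate-minimax on every class for $1\le p\le2$. Up to logarithms, the remainder in part 1 is the optimal rate of the problem without covariates. The list may contain estimators of any kind, such as recursive kernel estimators with various stepsizes.

To treat other losses we need a definition.

**Definition 1** *Let $\Theta\subset(0,\infty)^2$. A function $\kappa:\Theta\to[0,\infty)$ is attainable in $L^p$ if a single sequence of estimators satisfies*
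$$\sup_{\mathcal P(\theta)}\mathbb E\|\hat\gamma_n-\gamma\|_p\le n^{-\kappa(\theta)+o(1)}\qquad\text{for each }\theta\in\Theta .$$
*Attainability at a point $x$ is defined in the same way with the loss $|\hat\gamma_n(x)-\gamma(x)|$.*

Our main result is the following.

**Theorem 2** *(The attainable exponents)* *Let $1\le p\le\infty$ and let $\Theta\subset(0,\infty)^2$ be arbitrary. A function $\kappa$ is attainable in $L^p$ if and only if*
$$\kappa(\theta)\le\kappa^*(\theta)\qquad\text{for all }\theta\in\Theta \tag{2.4}$$
*and, for all $\theta_1=(s_1,\beta_1)$ and $\theta_2=(s_2,\beta_2)$ in $\Theta$,*
$$\min\{\kappa(\theta_1),\kappa(\theta_2)\}\le\frac{1+d/(ps_1)}{2+d/s_1+1/\beta_2}. \tag{2.5}$$
*In that case, for each $\theta\in\Theta$,*
$$\sup_{\mathcal P(\theta)}\mathbb E\|\hat\gamma^B_n-\gamma\|_p\le C(\ln n)^6\,n^{-\kappa(\theta)} .$$
*Attainability at any given point is equivalent to attainability in $L^\infty$.*

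The right side of (2.5) combines the smoothness of one class with the tail exponent of the other. The two laws that force it have uniform design and $w\equiv1$. When $s_1\ge1$, they also satisfy the Lipschitz condition (C5) of Ben Khadher and Slaoui (2021), read as an inequality. Adding these assumptions therefore does not remove (2.5).

**Corollary 1** *(The critical loss)* *Let $\bar s,\bar\beta\in(0,\infty]$ and $\Theta=\{(s,\beta)\in(0,\infty)^2:s\le\bar s,\ \beta\le\bar\beta\}$. Then $\kappa^*$ is attainable on $\Theta$ in $L^p$ if and only if*
$$p\le\Bigl(\sqrt{d/\bar s}+\sqrt{2+d/\bar s+1/\bar\beta}\Bigr)^2 .$$
*For $\Theta=(0,\infty)^2$ the condition is $p\le2$.*

**Corollary 2** *(Pointwise and uniform error)* *At any given point, and in $L^\infty$, the following hold.*

1. *$\kappa^*$ is attainable on $\Theta$ if and only if $\Theta$ is totally ordered by $\preceq$.*
2. *For every sequence of estimators and Lebesgue-almost every $\theta$, there is $\zeta>0$ such that the maximal risk over $\mathcal P(\theta)$ exceeds $n^{-\kappa^*(\theta)+\zeta}$ for infinitely many $n$.*
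3. *For $\lambda\ge0$, the function $\lambda\kappa^*$ is attainable on $(0,\infty)^2$ if and only if $\lambda\le1/2$.*

By part 1, no power of $n$ is lost if either $s$ or $\beta$ is known. The loss arises only when both are unknown.

Our last result gives an assumption that removes this loss. For $s\le1$, let $\mathcal P^\circ(\theta)$ consist of the laws in $\mathcal P(\theta)$ that also satisfy

**(C4):** $|\ln\bar F(y|x)-\ln\bar F(y|z)|\le L\ln(ey)\,\|x-z\|^s$ for all $x,z$ and $y\ge1$.

**Theorem 3** *(Smooth conditional distributions)*

1. *For every $\theta\in(0,1]\times(0,\infty)$,*
$$\sup_{\mathcal P^\circ(\theta)}\mathbb E\|\hat\gamma^C_n-\gamma\|_\infty\le C(\ln n)^3\,n^{-\kappa^*(\theta)},$$
*and the exponent $\kappa^*(\theta)$ cannot be improved.*
2. *Fix $x$, and enlarge $\mathcal P^\circ(\theta)$ by imposing the bound on $\eta$ in (C2) only at $x$, with $\eta(y|z)\to0$ as $y\to\infty$ elsewhere. For any $\theta_1,\theta_2\in(0,1]\times(0,\infty)$, every estimator has maximal risk at $x$ at least $c\,n^{-\kappa^*(s_1,\beta_2)}$ over the union of the two enlarged classes. In particular, part 1 fails for these classes.*

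## 3 An illustration

Take $d=1$, $\theta_1=(1,2)$ and $\theta_2=(2,1)$. Both classes have minimax exponent $2/7$. The first calls for a narrow window and a low threshold, and the second for a wide window and a high threshold. By Theorem 2, the best exponent attainable on both is $\min\{2/7,(1+1/p)/4\}$.

| Loss | $L^p$, $p\le7$ | $L^{10}$ | $L^\infty$ or pointwise |
|---|---|---|---|
| Best common exponent | $2/7$ | $11/40$ | $1/4$ |

To see the reason, suppose that local Hill estimates at moderate thresholds show a narrow bump. Under $\theta_1$ the bump may belong to $\gamma$. Under $\theta_2$ it may be a second-order effect that vanishes at higher thresholds. Only observations that are both inside the bump and very extreme can decide, and there are too few of them. A pattern that matters in $L^2$ is high enough, or covers enough of the domain, for pooled extreme observations to check it. Rule A performs this check.

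## 4 Conclusion

Under (C1)–(C3), the bandwidth and the threshold can be selected together at constant cost for the integrated squared error. At a point, no method can do so for all classes without losing a power of $n$. Theorem 2 gives the exact trade-off between exponents for every $L^p$ loss.

These results concern maximal risks under an upper bound on the second-order term. They do not address smaller models in which a nonvanishing second-order term makes $\beta$ estimable. We have not optimized the logarithmic factors or the memory of the algorithms, and we have not studied their calibration in small samples.

## A Proofs

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If the $T_i$ are independent and $\sum_i\mathbb E|T_i|^k\le k!\,vb^{k-2}/2$ for all integers $k\ge2$, then
$$\mathbb P\Bigl(\Bigl|\sum_i(T_i-\mathbb ET_i)\Bigr|>\ell\sqrt{2v}+b\ell^2\Bigr)\le2e^{-\ell^2}.$$
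An event holds *with overwhelming probability* (w.o.p.) if its failure probability tends to zero faster than every power of $n$, uniformly over $\mathcal P(\theta)$. Polynomially many Bernstein bounds hold simultaneously w.o.p. Our estimators and $\gamma$ take values in $[0,\ell]$ for large $n$, so such failures contribute $o(1/n)$ to every risk.

In Lemmas 1–4 the law belongs to $\mathcal P(\theta)$.

**Lemma 1** *Let $t\ge1$ and $v=t^{-1/\gamma(x)}$, with $Lv^\beta\le1/2$. Then $v/(2L)\le\bar F(t|x)\le2Lv$. Given $X=x$ and $Y>t$, the variable $\ln(Y/t)$ has survival function at most $3e^{-u/L}$, and its mean is within $4L^2v^\beta$ of $\gamma(x)$.*

**Proof of Lemma 1** The first claim follows directly from (C2). The survival function is
$$e^{-u/\gamma(x)}\,\frac{1+\eta(te^u|x)}{1+\eta(t|x)},$$
and the fraction is within $4Lv^\beta\le2$ of 1. Integrating over $u\ge0$ gives the claim about the mean. ∎

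**Lemma 2** *W.o.p., $\|\tilde\gamma-\gamma\|_\infty\le1/\ell$.*

**Proof of Lemma 2** Apply Lemma 1 with $t=t_0$, so that $e^{-L\sqrt\ell}\le v\le e^{-\sqrt\ell/L}$. An observation is an exceedance in a given cube of side $h_0$ with probability at least $e^{-C\sqrt\ell}$. Hence w.o.p. every cube contains at least $\sqrt n$ exceedances. Given the covariates and the exceedance indicators, the log-excesses are independent with uniformly exponential tails. By Lemma 1 and (C3), their means are within $Ce^{-c\sqrt\ell}$ of every value of $\gamma$ on the cube. Bernstein's inequality bounds the error by $Ce^{-c\sqrt\ell}+C\ell^2n^{-1/4}\le1/\ell$. ∎

In the proofs of the upper bounds we now condition on a first block satisfying the conclusion of Lemma 2. Then $t_q(x)^{-1/\gamma(x)}\in[e^{-L}q,e^Lq]$ for all $q\in\mathcal Q$. Since $q\le1/\ell$, Lemma 1 applies and gives
$$cq\le g(x)\,\mathbb P(I_q=1\mid X=x)\le Cq. \tag{A.1}$$
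Moreover, given $X=x$ and $I_q=1$,
$$Z_q=\gamma(x)+b_q(x)+\xi_q,\qquad |b_q(x)|\le Cq^\beta,\qquad \mathbb E\xi_q=0,\qquad \mathbb E|\xi_q|^k\le k!\,C^k . \tag{A.2}$$

Consider polynomially many sets $A$ determined by the first two blocks. W.o.p., for all these sets and all $q\in\mathcal Q$,
$$cnq|A|-C\ell^2\le N_{A,q}\le C(nq|A|+\ell^2),\qquad \Bigl|\sum_iI_{q,i}\mathbf 1_A(X_i)\xi_{q,i}\Bigr|\le C\ell^2\sqrt{N_{A,q}}. \tag{A.3}$$
The first statement is Bernstein's inequality for a binomial variable. The second is the same inequality, conditionally on the covariates and the indicators $I_{q,i}$.

**Lemma 3** *Let $\theta'\preceq\theta$ satisfy $\kappa^*(\theta')\ge\ell^{-1/2}/2$. Then, uniformly in such $\theta'$, we have $f_{\theta'}\in\mathcal F_0$ and*
$$\|f_{\theta'}-\gamma\|_\infty\le C\ell\,\delta_{\theta'}\ \text{ w.o.p.},\qquad \mathbb E\|f_{\theta'}-\gamma\|_2^2\le C\delta_{\theta'}^2 .$$

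**Proof of Lemma 3** Write $\theta'=(s',\beta')$ and $\delta=\delta_{\theta'}\le e^{-\sqrt\ell/2}$. Let $h,q,r$ be given by (2.1) for $\theta'$, and put $M=mqh^d\asymp\delta^{-2}$. Then $M\ge\ell^3$, so $h,q\ge1/n$. Also $q\le\delta^{1/\beta}\le1/\ell$ and $r\le\lceil s\rceil-1$. Thus $f_{\theta'}\in\mathcal F_0$, and only finitely many degrees occur.

Fix a cube $B$ of side $h$, and let $T$ be the Taylor polynomial of $\gamma$ of degree $r$ at $x_B$. On $B$,
$$|\gamma-T|\le Ch^{\min(s,r+1)}\le Ch^{s'}\le C\delta,\qquad |b_q|\le Cq^{\beta'}\le C\delta .$$
Let $G=G_m/(qh^d)$. By (A.1), the eigenvalues of $\mathbb EG$ lie in $[c,C]$. By Bernstein's inequality, the entries of $G-\mathbb EG$ are $O(\ell M^{-1/2})=o(1)$ w.o.p., for all cubes at once. On this event $\|G^{-1}\|\le C$, and $B$ contains at most $CM$ exceedances. Before truncation,
$$f_{\theta'}-T=U^\top G^{-1}\Bigl(\frac1M\sum_kI_{q,k}(\gamma-T+b_q)(X_k)U(X_k)+W_B\Bigr),$$
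where $W_B=M^{-1}\sum_kI_{q,k}\xi_{q,k}U(X_k)$. Truncation does not increase the error, so
$$\sup_B|f_{\theta'}-\gamma|\le C(\delta+\|W_B\|).$$
By (A.1) and (A.2), $\mathbb E\|W_B\|^2\le C/M$, and $\max_B\|W_B\|\le C\ell M^{-1/2}$ w.o.p. Both claims follow. ∎

**Lemma 4** *Let $\mathcal F$ be as in Theorem 1. W.o.p., for all $f\in\mathcal F$ and $q\in\mathcal Q$,*
$$c\,nq\|f-\gamma\|_2^2-C(nq^{1+2\beta}+\ell^4)\le S_q(f)-S_q(\gamma)\le C\bigl(nq\|f-\gamma\|_2^2+nq^{1+2\beta}+\ell^4\bigr).$$

**Proof of Lemma 4** Condition on the first two blocks. Let $\Delta=(f-\gamma)(X)$, so that $|\Delta|\le\ell$. By (A.1), $J=m\,\mathbb E[I_q\Delta^2]\asymp nq\|f-\gamma\|_2^2$. The difference $S_q(f)-S_q(\gamma)$ is a sum of $m$ independent copies of
$$T=I_q\Delta\,\bigl(\Delta-2b_q(X)-2\xi_q\bigr).$$
By (A.2), $|m\mathbb ET-J|\le J/4+Cnq^{1+2\beta}$ and $m\mathbb E|T|^k\le k!\,C\ell^2J\,(C\ell^2)^{k-2}$. Hence w.o.p. the sum differs from its mean by at most $C(\ell^2\sqrt J+\ell^4)\le J/4+C\ell^4$. A union bound over $f$ and $q$ completes the proof. ∎

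**Lemma 5** *Let $P,P'$ be laws with $X$ uniform, $Y>1$ and index functions $\gamma,\gamma'$. Let $\lambda,\lambda'\ge1/2$ be the conditional hazard rates of $\ln Y$. Suppose that they agree for $(x,u)\notin B\times(u_0,\infty)$, that $|\lambda-\lambda'|\le\Delta$, and that $\lambda\ge1$ for $u\le u_0$. If $n\Delta^2|B|e^{-u_0}\le1/8$, then every estimator satisfies*
$$\mathbb E_P\|\hat\gamma_n-\gamma\|+\mathbb E_{P'}\|\hat\gamma_n-\gamma'\|\ge\tfrac12\|\gamma-\gamma'\|$$
*for any seminorm $\|\cdot\|$.*

**Proof of Lemma 5** The Kullback–Leibler divergence of $P$ from $P'$ is
$$\iint\bar F(e^u|x)\Bigl(\lambda\ln\frac\lambda{\lambda'}-\lambda+\lambda'\Bigr)du\,dx\le\iint\bar F(e^u|x)\frac{(\lambda-\lambda')^2}{\lambda'}\,du\,dx\le4\Delta^2|B|e^{-u_0}.$$
By Pinsker's inequality, the laws of the two samples are at total variation distance at most $1/2$. Integrate the triangle inequality against the minimum of their densities. ∎

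In the lower bounds, $\varphi$ is a fixed $C^\infty$ function supported in $(-1/2,1/2)^d$, with $0\le\varphi\le1$ and $\varphi(0)=1$. The letter $a$ denotes a sufficiently small positive constant.

**Proof of Theorem 1**

1. Work on the event of Lemma 4. Let $f^*$ minimize $\|f-\gamma\|_2$ over $\mathcal F$, and put
$$\epsilon=\|f^*-\gamma\|_2+(\ell^5/n)^{1/(2+\tau)}\le\ell+1 .$$
Let $q_0$ be the largest $q\in\mathcal Q$ with $nq\epsilon^2\le a\ell^5$. It exists because $\min\mathcal Q\le2/n$. We have
$$q_0\le\frac{\ell^5}{n\epsilon^2}\le(\ell^5/n)^{\tau/(2+\tau)}\le\epsilon^\tau .$$
Thus $q_0^\beta\le\epsilon$. Also $2q_0\in\mathcal Q$, and hence $nq_0\epsilon^2>a\ell^5/2$.

   For $q\le q_0$, Lemma 4 gives
$$S_q(f^*)-\min_{f}S_q(f)\le C(nq\epsilon^2+\ell^4)\le C(a\ell^5+\ell^4)\le\ell^5 .$$
So $f^*$ survives every $q\le q_0$, and therefore $\hat\gamma_n^A$ does too. In particular $S_{q_0}(\hat\gamma^A_n)\le S_{q_0}(f^*)+\ell^5$. Lemma 4 now gives $nq_0\|\hat\gamma_n^A-\gamma\|_2^2\le C\ell^5$, so $\|\hat\gamma_n^A-\gamma\|_2^2\le C\epsilon^2$. Take expectations.

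2. Combine part 1 with Lemma 3 for $\theta'=\theta$. The remainder is negligible because $\kappa^*(\theta)<1/(2+\tau)$.

3. Let $\delta=\delta_\theta$ and $u_0=\tau\ln(1/\delta)$. For $f:[0,1]^d\to[0,a\delta]$, define $P_f$ as follows. The covariate is uniform, and $\ln Y$ has hazard rate 1 on $(0,u_0]$ and $1/(1-f(x))$ beyond. Then $\gamma=1-f$. With $D=1/\gamma-1\le2a\delta$, we have
$$w=e^{Du_0},\qquad 1+\eta(e^u|x)=e^{-D(x)(u_0-u)_+}.$$
Since $\delta u_0\to0$, we get $w\in[1,2]$. For $u\le u_0$,
$$|\eta(e^u|x)|\le2a(u_0-u)e^{-\beta(u_0-u)}e^{-\beta u}\le\frac{2a}\beta e^{-\beta u}\le\frac{4a}\beta e^{-\beta u/\gamma(x)} .$$
Hence $P_f$ satisfies (C1) and (C2).

   Partition $[0,1]^d$ into cubes $B_j$ with centers $x_j$ and side $h=1/\lfloor\delta^{-1/s}\rfloor$. For $\omega_j\in\{0,1\}$, take
$$f=a\delta\sum_j\omega_j\,\varphi\bigl((\cdot-x_j)/h\bigr).$$
The Hölder norm of order $s$ of this function is at most $Ca$, so (C3) holds. Changing one $\omega_j$ gives a pair to which Lemma 5 applies, because $n(2a\delta)^2h^de^{-u_0}\le Ca^2$. Apply the lemma with the $L^1(B_j)$ seminorm, average over $\omega$ and sum over $j$. The average $L^1$ risk is at least $c\delta$.

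   At a point $x$, apply Lemma 5 to $f=0$ and $f=a\delta\varphi((\cdot-x)/h)$. ∎

**Proof of Theorem 2**

*Necessity.* Condition (2.4) follows from part 3 of Theorem 1. For (2.5), put
$$\delta=n^{-\kappa^*(s_1,\beta_2)},\qquad h=\delta^{1/s_1},\qquad u_0=\beta_2^{-1}\ln(1/\delta).$$
Let $x$ be the given point for the pointwise loss, and the center of $[0,1]^d$ otherwise. Define
$$\gamma_1(z)=1-\frac{a\delta}{u_0}\varphi\Bigl(\frac{z-x}h\Bigr),\qquad D(z)=\frac1{\gamma_1(z)}-1\le\frac{2a\delta}{u_0}.$$
Let $\psi(u)=u$ on $[0,u_0]$, let $\psi$ decrease linearly to zero on $[u_0,u_0+1]$, and let $\psi=0$ afterwards. With $X$ uniform, define two laws by
$$\bar F_1(e^u|z)=e^{-u-D(z)u},\qquad \bar F_2(e^u|z)=e^{-u-D(z)\psi(u)},\qquad u\ge0 .$$
Their hazard rates are at least $1-2a\delta\ge1/2$, so both are survival functions.

The first law is exactly Pareto, with $w\equiv1$ and the $s_1$-Hölder index $\gamma_1$. It belongs to $\mathcal P(s_1,\beta)$ for every $\beta$, and so to $\mathcal P(\theta_1)$.

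The second law has $w\equiv1$, index $\gamma_2\equiv1$, and
$$|\eta(e^u|z)|\le2a\delta\,\mathbf 1\{u\le u_0+1\}\le2ae^{\beta_2}e^{-\beta_2u}.$$
It belongs to $\mathcal P(s,\beta_2)$ for every $s$, and so to $\mathcal P(\theta_2)$.

If $s_1\ge1$, then $D$ is Lipschitz uniformly in $n$. Since $0\le\psi(u)\le u$, both laws then satisfy $|\ln\bar F(y|z)/\ln\bar F(y|z')-1|\le C\|z-z'\|$ for $y>1$, as claimed after the theorem.

The two hazard rates differ by at most $4a\delta$. They differ only when $u>u_0$ and $z$ lies in a cube of side $h$. Since $n\delta^2h^de^{-u_0}=1$, Lemma 5 applies. The larger of the two $L^p$ risks is at least
$$\tfrac14\|\gamma_1-\gamma_2\|_p\ge c\,\delta h^{d/p}/\ell=c\,\delta^{1+d/(ps_1)}/\ell .$$
This proves (2.5). For the loss at $x$ the bound is $c\delta/\ell$, which gives (2.5) with $p=\infty$.

*Sufficiency.* Assume (2.4) and (2.5), and let the law belong to $\mathcal P(\theta)$ with $\theta\in\Theta$. The claim is trivial if $\kappa(\theta)=0$, so let $\kappa(\theta)>0$.

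Consider a level $\alpha\le\kappa(\theta)$, so that $\theta_\alpha\preceq\theta$. Write
$$\sigma_\alpha=d/s_\alpha,\qquad \tau_\alpha=1/\beta_\alpha,\qquad \delta=\delta_{\theta_\alpha},\qquad \epsilon=n^{-\alpha}.$$
By (2.4), $2+\sigma_\alpha\le1/\alpha$ and $2+\tau_\alpha\le1/\alpha$. In particular $\kappa^*(\theta_\alpha)\ge\alpha/2$, and Lemma 3 applies to $\theta_\alpha$. Next apply (2.5) to pairs in $\Theta_\alpha$ with $s_1\to s_\alpha$ and $\beta_2\to\beta_\alpha$. Together these facts give
$$n^{-1}\le\epsilon^{2+\tau_\alpha},\qquad \delta^{1+\sigma_\alpha/p}\le\epsilon . \tag{A.4}$$

Work on the event that (A.3) holds for $\mathcal A$ and that the uniform bound of Lemma 3 holds for $\theta$ and for all these $\theta_\alpha$. Then $\|f_\theta-\gamma\|_\infty\le C\ell\epsilon$ and $\|f_{\theta_\alpha}-\gamma\|_\infty\le C\ell\delta$, so $f_\theta$ satisfies (2.2). By (A.2) and (A.3), the left side of (2.3) for $f_\theta$ is at most
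$$CN_{A,q}(\ell\epsilon+q^\beta)+C\ell^2\sqrt{N_{A,q}} .$$
Since $\beta\ge\beta_\alpha$, it satisfies (2.3) as well. Thus $f_\theta$ passes every level up to $\kappa(\theta)$, and so does $\hat\gamma^B_n$.

Take the largest such level, for which $\epsilon\le e\,n^{-\kappa(\theta)}$. It remains to show that any two candidates $f,f'$ passing it satisfy
$$\|f-f'\|_p\le C\ell^6\epsilon . \tag{A.5}$$
By (2.2), $\|f-f'\|_\infty\le2K(\delta+\epsilon)$. For $p=\infty$ we have $\delta\le\epsilon$ by (A.4), so (A.5) holds.

Let $p<\infty$. Take a dyadic $D\ge8K\epsilon$ such that $A=\{f-f'>D\}$ is nonempty. Then $A\in\mathcal A$. Put $y=D/(8K)$. The bound on $\|f-f'\|_\infty$ gives $4y<\delta+\epsilon$, and hence $\epsilon\le y\le\delta$.

Let $q=[y^{\tau_\alpha}]_2$. We have $q\le[\delta^{\tau_\alpha}]_2\le1/\ell$ by Lemma 3, and $q\ge\epsilon^{\tau_\alpha}/2\ge1/n$ by (A.4). So $q\in\mathcal Q$. Apply (2.3) to $f$ and to $f'$ and subtract. This gives
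$$8KyN_{A,q}\le2K\bigl(2yN_{A,q}+\sqrt{N_{A,q}}\bigr),$$
that is, $N_{A,q}\le1/(4y^2)$. By (A.3), $|A|\le C\ell^2/(ny^{2+\tau_\alpha})$. Therefore
$$D^p|A|\le CK^p\ell^2\,\frac{y^{p-2-\tau_\alpha}}n .$$
The last fraction is monotone in $y$. At $y=\epsilon$ it is at most $\epsilon^p$, by the first inequality in (A.4). At $y=\delta$ it equals $\delta^{p+\sigma_\alpha}$, which is at most $\epsilon^p$ by the second. Summing over the $O(\ell)$ possible values of $D$, we obtain
$$\int(f-f')_+^p\le(16K\epsilon)^p+\sum_D(2D)^p\,|\{f-f'>D\}|\le C\ell^3(K\epsilon)^p .$$
Exchanging $f$ and $f'$ proves (A.5). Finally, the pointwise loss is bounded by the uniform loss, which gives sufficiency at a point. ∎

**Proof of Corollary 1** Put $\sigma_0=d/\bar s$, $\tau_0=1/\bar\beta$ and $E=2+\sigma_0+\tau_0$. Write $d/s_1=\sigma_0+u$ and $1/\beta_2=\tau_0+v$. For $\kappa=\kappa^*$, the supremum of the left side of (2.5) over $\beta_1$ and $s_2$ is $1/(E+\max(u,v))$. So (2.5) holds on $\Theta$ if and only if
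$$p\le\frac{(E+\max(u,v))(\sigma_0+u)}{\min(u,v)}\qquad\text{for all }u,v>0 .$$
For fixed $u$, the right side is smallest at $v=u$. Its infimum over $u$ is then $(\sqrt E+\sqrt{\sigma_0})^2$. ∎

**Proof of Corollary 2** For $p=\infty$, the right side of (2.5) is $\kappa^*(s_1,\beta_2)$. The function $\kappa^*$ is strictly increasing in each argument.

1. If $\theta_1$ and $\theta_2$ are comparable, then $(s_1,\beta_2)$ dominates the smaller of them, and (2.5) holds for $\kappa^*$. If $s_1<s_2$ and $\beta_1>\beta_2$, it fails.

2. By part 1, the set on which a given sequence of estimators attains $\kappa^*$ is totally ordered. So is its closure, which therefore meets each line $s+\beta=\text{constant}$ at most once. By Fubini's theorem the closure has measure zero.

3. We have $1/\kappa^*(s_1,\beta_2)\le1/\kappa^*(\theta_1)+1/\kappa^*(\theta_2)$, so $\kappa^*/2$ satisfies (2.5). Conversely, the two pairs with $(\sigma,\tau)=(u,1)$ and $(1,u)$ force $\lambda\le(3+u)/(2+2u)$. Let $u\to\infty$. ∎

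**Proof of Theorem 3**

1. We first compare two coherent pairs $(h,q)$ and $(h',q')$, labeled so that $q'\le q$. Put $\Sigma=\epsilon_{h,q}+\epsilon_{h',q'}$ and let $B'$ be a cube of side $h'$. By (b) for $(h,q)$, the value of $\phi_{h',q'}$ on $B'$ is within $K\Sigma$ of the interval spanned by $\phi_{h,q}$ on $B'$. If $h'\le h$, this interval is a point. Otherwise its length is at most $2K\Sigma$, by (a) for $(h',q')$. Hence
$$\|\phi_{h,q}-\phi_{h',q'}\|_\infty\le3K(\epsilon_{h,q}+\epsilon_{h',q'}). \tag{A.6}$$

   Now take $h,q$ from (2.1), put $\delta=\delta_\theta$, and work on the event (A.3) for all cubes used by Rule C. Then $\epsilon_{h,q}\asymp\delta$ and $\|\phi_{h,q}-\gamma\|_\infty\le C\ell^2\delta$. For $q'\le q$, the mean $H_{B',q'}$ is within $C\delta+C\ell^2N_{B',q'}^{-1/2}$ of an average of values of $\gamma$ on $B'$. This proves (b) for $(h,q)$.

   For (a), fix a cube $B$ of side $h$ and $q'\in\mathcal Q$. The threshold $t=t_{q'}$ is constant on $B$, and $\ln t\le C\ell$. Let $R_x(u)=\bar F(te^u|x)/\bar F(t|x)$. By Lemma 1 and (C4), for $x,z\in B$,
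$$|R_x(u)-R_z(u)|\le3e^{-u/L}\,|\ln R_x(u)-\ln R_z(u)|\le Ce^{-u/L}(\ell+u)h^s .$$
Integrating over $u$ shows that $\gamma+b_{q'}$ oscillates by at most $C\ell\delta$ on $B$. Together with (A.3), this proves (a).

   So $(h,q)$ is coherent, and the selected pair has $\epsilon\le\epsilon_{h,q}\le C\delta$. By (A.6), $\|\hat\gamma_n^C-\gamma\|_\infty\le C\ell^3\delta$ w.o.p.

   The laws $P_f$ in the proof of Theorem 1 satisfy
$$|\ln\bar F(y|x)-\ln\bar F(y|z)|\le4\ln y\,|f(x)-f(z)| .$$
For $s\le1$, the laws used in that proof therefore satisfy (C4). Hence the exponent is optimal.

2. Use the laws $P_f$ built for the pair $(s_1,\beta_2)$, with $\delta=n^{-\kappa^*(s_1,\beta_2)}$ and $h=\delta^{1/s_1}$. Take
$$f_1=a\delta\bigl(1-\varphi((\cdot-x)/h)\bigr),\qquad f_2\equiv a\delta .$$
The law $P_{f_1}$ satisfies (C3) and (C4) with exponent $s_1$, and it is exactly Pareto at $x$. So it belongs to the enlarged class of $\theta_1$. Under $P_{f_2}$ the response is independent of $X$, and this law belongs to $\mathcal P^\circ(\theta_2)$. The two indices at $x$ differ by $a\delta$. The hazard rates differ by at most $2a\delta$, and only for $u>u_0$ on a cube of side $h$. Lemma 5 gives the bound. ∎

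## References

Beirlant, J. and Goegebeur, Y. (2004). Local polynomial maximum likelihood estimation for Pareto-type distributions. *J. Multivariate Anal.*, **89**, 97–118.

Belzile, L. R. and Davison, A. C. (2026). Choosing the threshold in extreme value analysis. arXiv:2606.28540.

Ben Khadher, F. and Slaoui, Y. (2021). The stochastic approximation method for recursive kernel estimation of the conditional extreme value index. Preprint hal-03145485.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford: Oxford University Press.

Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. *Electron. J. Stat.*, **9**, 2751–2792.

Cai, T. T. and Low, M. G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.*, **33**, 2311–2343.

Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica*, **25**, 1133–1144.

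Daouia, A., Gardes, L., Girard, S. and Lekina, A. (2011). Kernel estimators of extreme level curves. *TEST*, **20**, 311–333.

Gardes, L. and Girard, S. (2008). A moving window approach for nonparametric estimation of the conditional tail index. *J. Multivariate Anal.*, **99**, 2368–2388.

Goegebeur, Y., Guillou, A. and Schorgen, A. (2014). Nonparametric regression estimation of conditional tails: the random covariate case. *Statistics*, **48**, 732–755.

Goldenshluger, A. (2009). A universal procedure for aggregating estimators. *Ann. Statist.*, **37**, 542–568.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, **39**, 1608–1632.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, **6**, 135–170.

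Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.*, **12**, 1079–1084.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.*, **3**, 1163–1174.

Lederer, J., Sabourin, A. and Taheri, M. (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35**, 454–466.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, **13**, 768–774.
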